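\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pro}{\noindent{\bf Proof.}\ }
\newcommand{\epro}{\hfill$\Box$\medskip}

\begin{document}

\title{{\Large A Weighted Pontryagin Principle for Elliptic Equations with
Controlled Venttsel and Oblique Boundary Operators}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a pointwise minimum principle for an elliptic equation in a smooth
domain when the control enters all coefficients of a nondegenerate Venttsel or
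oblique boundary condition, including the leading ones. Integral and pointwise
state constraints are allowed. The principle contains an explicit weight,
determined by the principal symbol of the boundary operator, and is false in
general without it. It holds in every dimension for H\"older controls under
pointwise convex constraints. It holds for measurable controls with nonconvex
values under a Cordes type condition, which is automatic in the Venttsel case in
dimensions two and three. For two-valued controls, under additional regularity
assumptions and with normal multipliers, the strict form of the principle is
sufficient for local optimality in the Venttsel case and in the planar oblique case.
\end{abstract}

\section{Introduction}

This paper is concerned with first order optimality conditions for problems in
which the control acts on the boundary operator itself: on the diffusion along
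the boundary, on the direction of the oblique derivative, and on the source term.
The problem is the following.

Let $\Omega\subset\RR^n$, $n\ge2$, be a bounded domain with $C^\infty$ boundary
$\Gamma$ and inward unit normal $\nu$. We write $\partial y$ and $\partial^2y$
for the gradient and the covariant Hessian on $\Gamma$. A control is a map $u$
from $\Gamma$ to a set $K$, and its state $y_u$ solves
\begin{equation}\label{state}
-\Delta y+y=0\quad\mbox{in }\Omega,\qquad
B(x,u)y=\varphi(x,y,u)\quad\mbox{on }\Gamma,
\end{equation}
where
\[
B(x,v)y=A(x,v):\partial^2y+b(x,v)\cdot\partial y+c(x,v)\,\partial_\nu y .
\]
Such boundary operators go back to Venttsel \cite{ven}; see \cite{lt} for the
Schauder theory. Given finite index sets $I_1$ and $I_2$, put
\[
F_i(u)=\int_\Omega f_i(x,y_u)+\int_\Gamma g_i(x,y_u,u),
\qquad i\in I=\{0\}\cup I_1\cup I_2,
\]
and $J=F_0$. We consider
\begin{equation}\label{prob}
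\left\{\begin{array}{l}
\mbox{Minimize } J(u)\mbox{ over }u\in U,\\
F_i(u)\le0\ \ (i\in I_1),\qquad F_i(u)=0\ \ (i\in I_2),\\
h(x,y_u(x))\le0\ \ (x\in\overline\Omega).
\end{array}\right.
\end{equation}

Luo \cite{luo} treated the fixed operator $B=\Delta_\Gamma+\partial_\nu$, with
H\"older controls and one integral constraint, and derived an integral
variational inequality. The parabolic analogue is in \cite{luo2}, and
\cite{hkr,cgs} deal with other dynamic boundary conditions. In these works the
control does not enter the leading part of the boundary operator. The same is
true of the classical Pontryagin principles with state constraints
\cite{bc,casas}. Oestreich \cite{oes} proved existence theorems for problems with
controlled coefficients in a Poincar\'e boundary condition. The closest pointwise
conditions concern interior operators in divergence form with a controlled
leading coefficient; see Lou and Yong \cite{ly,ly2} and Wachsmuth \cite{wa}. The
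condition of Lou and Yong has an additive correction term, and it implies the
classical principle. We know of no such result for a controlled leading part of
$B$.

Let $\sigma(x,v,\xi)$ be the principal symbol of $-B(x,v)$. Our main result,
Theorem \ref{main}, states that an optimal pair $(\bar y,\bar u)$ and its adjoint
state $w$ satisfy
\begin{equation}\label{intro}
g(x,\bar y,v)-g(x,\bar y,\bar u)
+m(x,v,\xi)\,w\,\big[B(x,v)\bar y-\varphi(x,\bar y,v)\big]\ge0
\end{equation}
almost everywhere, for all admissible $v$ and all tangent vectors $\xi\ne0$. Here
$g=\sum\lambda_ig_i$ is formed with the Lagrange multipliers, and
\begin{equation}\label{weight}
m(x,v,\xi)=\frac{\arg\tau}{\im\tau},\qquad
\tau=\frac{\sigma(x,v,\xi)}{\sigma(x,\bar u(x),\xi)},
\end{equation}
with $m=1/\tau$ when $\tau$ is real. We assume that $\varphi$ is strongly
monotone in $y$, and that either $A$ is uniformly positive definite, or $A=0$ and
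$c$ is uniformly positive. The set $U$ must allow two controls to be patched
together, as pointwise constraints do. For H\"older controls there is no
restriction on the dimension or on the size of the coefficients. For measurable
controls we need a Cordes type condition. It is automatic if $A$ is uniformly
positive definite and $n\le3$, and for the operator of \cite{luo} in every
dimension.

For that operator $m=1$, and (\ref{intro}) replaces the variational inequality of
\cite{luo} by a pointwise minimum condition. In general the weight cannot be
dropped: the classical principle fails already for the control of an oblique
derivative in the plane. Theorem \ref{conv} shows more. For two-valued controls
and sufficiently regular data, strict inequality in (\ref{intro}) with
$\lambda_0=1$ and no pointwise multiplier implies local optimality, provided that
$A$ is positive definite or $n=2$.

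We take the idea of laminated variations from \cite{ly}, and we analyse them by
the perturbed test function method of Evans \cite{evans}. Because
$\partial_\nu$ is nonlocal on $\Gamma$, the cell problem is a Riemann--Hilbert
problem. Its invariant density is the known stationary density of planar
reflected Brownian motion \cite{hls,bcmr}.

Section 2 contains the assumptions and a stability estimate for the state
equation. In Section 3 we differentiate the state and the functionals along
laminated variations. The principle and its converse are proved in Section 4.
Section 5 gives examples and a closer comparison with \cite{luo}.

\section{State Equation}

Let $d=n-1$ and let $K$ be a separable metric space. The coefficient $A(x,v)$ is
a symmetric tensor on the tangent space $T_x\Gamma$, and $b(x,v)\in T_x\Gamma$.
We assume the following throughout.
\begin{enumerate}
\item The functions $A,b,c,\varphi,f_i,g_i$ and the derivatives
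$\varphi_y,f_{i,y},g_{i,y}$ are measurable in $x$, continuous in the other
variables, and bounded when $y$ is bounded. The functions $h$ and $h_y$ are
continuous on $\overline\Omega\times\RR$.
\item There is $c_0>0$ such that $\varphi_y\ge c_0$ and one of the following holds
for all $(x,v)$:
\[
\begin{array}{lll}
k=2: & A\ge c_0\,\mathrm{Id},\quad c\ge0, &\quad
\sigma(x,v,\xi)=A\xi\cdot\xi;\\[1mm]
k=1: & A=0,\quad c\ge c_0, &\quad \sigma(x,v,\xi)=c|\xi|-i\,b\cdot\xi .
\end{array}
\]
\end{enumerate}
The number $k$ is the order of $B$. We call $k=2$ the Venttsel case and $k=1$ the
oblique case. For $|\xi|=1$ the symbol stays in a compact subset of the half plane
$\re\sigma>0$. Hence $|\arg\tau|$ stays away from $\pi$, and $m$ is a smooth
positive function of $\tau$.

We identify a function $y$ on $\Gamma$ with its extension solving $-\Delta y+y=0$.
Thus $\sup_\Omega|y|=\sup_\Gamma|y|$. Unless stated otherwise, function spaces are
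taken on $\Gamma$. The norms of $L^p$ and $W^{k,p}$ are $\|\cdot\|_p$ and
$\|\cdot\|_{k,p}$.

We use the following standard facts \cite{tay1,tay2}. The Dirichlet-to-Neumann
operator $\Lambda=-\partial_\nu$ is a self-adjoint classical pseudodifferential
operator with principal symbol $|\xi|$, and
$\int_\Gamma y\Lambda y=\|y\|^2_{H^1(\Omega)}$. Classical pseudodifferential
operators have the usual mapping properties and elliptic estimates in Sobolev
spaces with $1<p<\infty$ and in H\"older spaces of noninteger order. If $a$ and
$\psi$ are smooth, $\psi$ is real and $\partial\psi\neq0$ on $\supp a$, then,
uniformly on $\Gamma$ as $\eps\downarrow0$,
\begin{equation}\label{wkb}
\Lambda(ae^{i\psi/\eps})=\eps^{-1}|\partial\psi|\,ae^{i\psi/\eps}+O(1).
\end{equation}

On $\TT=\RR/2\pi\mathbb Z$ we denote by $\langle\phi\rangle$ the mean of $\phi$,
by $\tilde\phi$ its conjugate function, and by $\cH^p$ the Hardy spaces. For real
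$\phi$, the function $\phi+i\tilde\phi$ extends holomorphically to the unit disc
with value $\langle\phi\rangle$ at the centre.

Measurable leading coefficients require a condition of Cordes type; compare
\cite{mps}. With $|A|$ the Frobenius norm, put
\[
\begin{array}{llll}
k=2:&\ \gamma=\operatorname{tr}A/|A|^2,&\ D=\gamma A-\mathrm{Id},&\ P=\beta_0-\Delta_\Gamma;\\[1mm]
k=1:&\ \gamma=1/c,&\ D=\gamma b,&\ P=\beta_0+\Lambda,
\end{array}
\]
and let $\kappa=\sup_{x,v}|D|$. We fix $\beta_0>0$ so large that
$\|\partial^ky\|_2\le\|Py\|_2$. For $k=2$ this is possible by Bochner's formula.
For $k=1$ the operator $\Lambda^2+\Delta_\Gamma$ has order one, so
$\|\partial y\|_2^2\le\|\Lambda y\|_2^2+C\int_\Gamma y\Lambda y$, and
$2\beta_0\ge C$ suffices.

Let $N_p$ be the larger of the norms of $\partial^kP^{-1}$ in $L^p(\Gamma)$ and of
$\phi\mapsto\tilde\phi$ in $L^p(\TT)$. Set
\[
\kappa_*=\sup\{1/N_p:\ 2\le p<\infty,\ kp>d\}\in(0,1].
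\]
Since $N_2=1$, the Riesz--Thorin theorem gives $N_p\to1$ as $p\downarrow2$.
Therefore $\kappa_*=1$ if $n\le2k+1$.

We work with either of two classes of controls.
\begin{description}
\item[(H)] $K\subset\RR^l$ is compact and convex, and $U\subset C^\alpha(\Gamma;K)$
with $0<\alpha<1$. If $u,v\in U$ and $\eta\in C^\infty(\Gamma;[0,1])$, then
$(1-\eta)u+\eta v\in U$. The functions $A,b,c,\varphi,\varphi_y$ are locally
Lipschitz in all variables.
\item[(M)] $U$ is a set of measurable maps $\Gamma\to K$. If $u,v\in U$ and
$E\subset\Gamma$ is measurable, then the map equal to $v$ on $E$ and to $u$
elsewhere belongs to $U$. Moreover $\kappa<\kappa_*$.
\end{description}
For $k=2$ we have $|D|^2=d-(\operatorname{tr}A)^2/|A|^2$. So $\kappa<\kappa_*$
always holds if $n\le3$, and it holds for every $n$ if $A(x,v)$ is a multiple of
the identity. For $k=1$ and $n\le3$ it means $\sup|b|/c<1$.

In case (H) we fix $p>\max\{2,d/(1-\alpha)\}$ and put $\cY=C^{k,\alpha}$,
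$X=L^\infty$. In case (M) we fix $p\ge2$ with $kp>d$ and $\kappa N_p<1$, and put
$\cY=W^{k,p}$, $X=L^p$. In both cases $W^{k,p}$ is compactly embedded in
$C(\Gamma)$.

\begin{lemma}\label{linear}
Let $u\in U$, let $q$ be measurable with $c_0\le q\le M_0$, and let
$L=B(\cdot,u)-q$.
\begin{enumerate}
\item[(a)] $L:W^{k,p}\to L^p$ is an isomorphism, and
$\|z\|_\infty\le C\|Lz\|_\infty$ with $C$ independent of $u$, $q$ and $M_0$.
\item[(b)] In case (M), $\|z\|_{k,p}\le C(M_0)\|Lz\|_p$ uniformly in $u$ and $q$.
In this case (a) and (b) also hold with $2$ in place of $p$.
\item[(c)] In case (H), if $q\in C^\alpha$, then $L:C^{k,\alpha}\to C^\alpha$ is
an isomorphism.
\end{enumerate}
\end{lemma}

\pro The function $\gamma(\cdot,u)$ lies between fixed positive constants, and it
belongs to $C^\alpha$ in case (H). After multiplying by it we may assume that
\[
L=L_0+T,\qquad L_0=-P+D\cdot\partial^k .
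\]
Here $T$ has order $k-1$ and bounded coefficients. It maps $W^{k,p}$ compactly
into $L^p$, and boundedly into $L^{p_1}$ for some $p_1>p$. We claim that $L$ is a
Fredholm operator of index zero and that
\begin{equation}\label{apri}
\|z\|_{k,p}\le C(\|Lz\|_p+\|z\|_p).
\end{equation}
In case (M), $L_0=-(\mathrm{Id}-D\cdot\partial^kP^{-1})P$ is inverted by a Neumann
series. This gives the claim, with $C=C(M_0)$.

In case (H) we freeze coefficients. Near a point $x_0$ we compare $L_0$ with a
smooth elliptic operator $-P+D_0\cdot\partial^k$ such that $D_0(x_0)=D(x_0)$. The
difference is a differential operator with small coefficients, and the commutator
of $P$ with a cutoff function has order $k-1$. A partition of unity and
interpolation give (\ref{apri}) with $C=C(u,M_0)$, and the estimate persists under
uniformly small changes of $D$. The same argument applies to $(1-t)L-tP$ for
$0\le t\le1$. These operators are therefore semi-Fredholm, and they have the index
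of $P$, which is zero.

Let $\phi\in L^\infty$. Approximate $\phi$ and the coefficients of $L$ almost
everywhere by smooth $\phi_j$ and smooth coefficients with the same upper and
lower bounds. In case (H), approximate $D$ uniformly. At a positive maximum on
$\Gamma$ of a smooth $z$ we have $\partial z=0$, $\partial^2z\le0$ and
$\partial_\nu z\le0$. So the approximating operators satisfy
$\|z\|_\infty\le C\|L_jz\|_\infty$ for smooth $z$. They are elliptic of index
zero, and hence $L_jz_j=\phi_j$ has a smooth solution. By (\ref{apri}) a
subsequence of $z_j$ converges weakly in $W^{k,p}$. The limit solves $Lz=\phi$ and
satisfies $\|z\|_\infty\le C\|\phi\|_\infty$. The range of $L$ is thus dense as
well as closed. As the index is zero, (a) follows.

For (b), let $\|\phi\|_p=1$ and $z_1=L_0^{-1}\phi$. Since $Tz_1$ is bounded in
$L^{p_1}$, truncation gives $Tz_1=\phi_1+\phi_2$ with $\|\phi_1\|_\infty\le C$ and
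$\|\phi_2\|_p\le1/2$. Now $L^{-1}\phi=z_1-L^{-1}\phi_1-L^{-1}\phi_2$. By (a) and
(\ref{apri}) we get $\|L^{-1}\|\le C+\frac12\|L^{-1}\|$. We have not used $kp>d$,
so the proof also applies to the exponent $2$.

For (c), the freezing argument works equally in H\"older norms and gives index
zero there. Injectivity follows from (a). \epro

For $y\in\cY$ and $v\in K$ we define the residual
\[
R(y,v)(x)=B(x,v)y(x)-\varphi(x,y(x),v).
\]
If $v$ is a control, it is evaluated at $x$ in this formula. The important point
in the next theorem is that the constant does not depend on the oscillation of $u$.

\begin{theorem}\label{stab}
For every $u\in U$, problem (\ref{state}) has a unique solution $y_u\in\cY$, and
$\sup_{u\in U}\|y_u\|_\infty<\infty$. If $Y\in\cY$ and $\|Y\|_\infty\le M_1$, then
\begin{equation}\label{stabest}
\|y_u-Y\|_\infty\le C(M_1)\,\|R(Y,u)\|_X\qquad\mbox{for all }u\in U.
\end{equation}
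\end{theorem}

\pro For $z\in C(\Gamma)$ put $q=\int_0^1\varphi_y(\cdot,tz,u)\,dt$, and let $y$
solve $(B(\cdot,u)-q)y=\varphi(\cdot,0,u)$. By Lemma \ref{linear}(a), $y$ lies in
a ball of $C(\Gamma)$ that is independent of $z$ and $u$. By (\ref{apri}) and
uniqueness, the map $z\mapsto y$ is compact and continuous on this ball.
Schauder's theorem gives a solution $y_u\in W^{k,p}$. In case (H) we have
$y_u\in C^\alpha$, hence $(B(\cdot,u)-c_0)y_u\in C^\alpha$, and so $y_u\in\cY$.

Finally,
\begin{equation}\label{diff}
R(Y,u)=(B(\cdot,u)-q)(Y-y_u),\qquad
q=\int_0^1\varphi_y(\cdot,y_u+t(Y-y_u),u)\,dt .
\end{equation}
Lemma \ref{linear} now gives (\ref{stabest}) and uniqueness. \epro

Taking $Y=y_u$ in the estimate for a nearby control, we see that
$y_u\in C(\overline\Omega)$ and $F_i(u)$ depend continuously on $u$. Convergence
$u_j\to u$ means here uniform convergence in case (H), and
$|\{u_j\ne u\}|\to0$ in case (M).

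\section{Differentiability along Laminates}

We begin with the cell problem. Let $\sigma(s)$ be a measurable function on $\TT$
with values in a compact subset $\Sigma$ of the open right half plane. Put
\begin{equation}\label{G}
\theta=\arg\sigma,\qquad G=e^{i\theta-\tilde\theta},\qquad
\omega=\frac{e^{-\tilde\theta}}{|\sigma|},\qquad
[r]=\frac{\langle\omega r\rangle}{\langle\omega\rangle}.
\end{equation}
Zygmund's theorem \cite[Ch.~III]{gar} states that if
$p_1\|\theta\|_\infty<\pi/2$, then $G\in\cH^{p_1}$ and
$\langle|G|^{p_1}\rangle\le1/\cos(p_1\|\theta\|_\infty)$. This applies with some
$p_1>1$ depending only on $\Sigma$. Consequently
\begin{equation}\label{mean}
\omega\sigma=G,\qquad \langle G\rangle=e^{i\langle\theta\rangle},\qquad
\langle\omega\rangle\ge1/\|\sigma\|_\infty .
\end{equation}

\begin{lemma}\label{cell}
(a) Let $r$ be real. Suppose that $\sigma,r\in C^{1/2}(\TT)$, or that
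$r\in L^p(\TT)$ and $|\tan\theta|\le\kappa<1/N_p$. Then there is $W\in\cH^p$ with
\begin{equation}\label{RH}
\re(\sigma W)=r-[r],\qquad\langle W\rangle=0,
\end{equation}
and $W=0$ if $r$ is constant. In the first case $W\in C^{1/2}(\TT)$ depends
continuously on $(\sigma,r)$. In the second case it is given by a Neumann series,
and $\|W\|_p\le C\|r\|_p$.

(b) Suppose that $(\sigma,r)$ equals a constant $(\sigma_1,r_1)$ on a set of
measure $2\pi\rho$ and a constant $(\sigma_0,r_0)$ elsewhere. Put
$\tau=\sigma_1/\sigma_0$ and $\vartheta=\arg\tau$. Then $[r]=(1-M)r_0+Mr_1$, where
\begin{equation}\label{M}
M=\frac{\sin\rho\vartheta}{\sin\rho\vartheta+|\tau|\sin(1-\rho)\vartheta}
=\frac{\arg\tau}{\im\tau}\,\rho+O(\rho^2)
\end{equation}
uniformly for $\sigma_0,\sigma_1\in\Sigma$. For $\vartheta=0$ the quotients are
read as limits.
\end{lemma}

\pro (a) In the first case put $\phi=\omega(r-[r])$ and
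$W=G^{-1}(\phi+i\tilde\phi)$. Then $\langle\phi\rangle=0$ and
$\sigma W=(\phi+i\tilde\phi)/\omega$, which gives (\ref{RH}). The dependence on
the data is continuous because conjugation is bounded in $C^{1/2}(\TT)$.

In the second case $\|\theta\|_\infty<\pi/4$, so $G\in\cH^2$ and
$|[r]|\le C\|r\|_p$. Solve
\[
\phi-(\tan\theta)\,\tilde\phi=(r-[r])/\re\sigma
\]
in $L^p(\TT)$ by a Neumann series, and put $W=\phi+i\tilde\phi$. This gives the
first equation in (\ref{RH}). Multiplying that equation by $\omega$ and averaging,
we find $0=\re\langle GW\rangle=\langle\phi\rangle\cos\langle\theta\rangle$. Hence
$\langle W\rangle=0$.

(b) Let $M$ be the fraction of the integral of $\omega$ carried by the first set.
By (\ref{mean}),
\[
\langle\omega\rangle\big((1-M)\sigma_0+M\sigma_1\big)
=e^{i(\arg\sigma_0+\rho\vartheta)} .
\]
Thus $(1-M)e^{-i\rho\vartheta}+M|\tau|e^{i(1-\rho)\vartheta}$ is real. This is the
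formula for $M$ when $\vartheta\ne0$. If $\vartheta=0$, then $\omega=1/|\sigma|$
and $M=\rho/(\rho+\tau(1-\rho))$, which is its limit. Dividing numerator and
denominator by $\vartheta$ shows that $M$ is smooth in $(\rho,\tau)$ for
$0\le\rho\le1$ and $|\vartheta|<\pi$. The expansion follows. \epro

From now on fix $\bar u\in U$. Put $\bar y=y_{\bar u}$ and
$\bar L=B(\cdot,\bar u)-\varphi_y(\cdot,\bar y,\bar u)$. We collect the
functionals in the map
\[
\Phi(u)=\big((F_i(u))_{i\in I},\,h(\cdot,y_u)\big)\in\RR^I\times C(\overline\Omega).
\]

A \emph{variation} is a triple $(v,\psi,\zeta)$ in which $v\in U$, the functions
$\psi$ and $\zeta\ge0$ are real and smooth on $\Gamma$, and $\partial\psi\ne0$ on
$\supp\zeta$. It describes thin layers of the control $v$, placed along the level
sets of $\psi$ with density proportional to $\zeta$. We associate with it the
solution $z\in\cY$ of
\begin{equation}\label{z}
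\bar Lz=-\zeta\,m(\cdot,v,\partial\psi)\,R(\bar y,v),
\end{equation}
which exists by Lemma \ref{linear}, and the vector
$V\in\RR^I\times C(\overline\Omega)$ with components
\begin{equation}\label{V}
\begin{split}
V_i&=\int_\Omega f_{i,y}(x,\bar y)z+\int_\Gamma g_{i,y}(x,\bar y,\bar u)z
+\int_\Gamma\zeta\,[g_i(x,\bar y,v)-g_i(x,\bar y,\bar u)],\\
V_h&=h_y(\cdot,\bar y)z .
\end{split}
\end{equation}

\begin{theorem}\label{deriv}
Let $(v_j,\psi_j,\zeta_j)$, $1\le j\le N$, be variations such that the $\zeta_j$
have disjoint supports. Let $z_j$ and $V^j$ be given by (\ref{z}) and (\ref{V}),
and let $\mathcal T\subset[0,\infty)^N$ be compact. For all small $\delta>0$ there
are controls $u^\delta_t\in U$, $t\in\mathcal T$, such that
$t\mapsto\Phi(u_t^\delta)$ is continuous and, uniformly in $t$ as $\delta\to0$,
\begin{gather}
|\{u_t^\delta\ne\bar u\}|=O(\delta),\qquad
\Big\|y_{u_t^\delta}-\bar y-\delta\sum t_jz_j\Big\|_\infty=o(\delta),\label{exp1}\\
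\Phi(u_t^\delta)=\Phi(\bar u)+\delta\sum t_jV^j+o(\delta).\label{exp2}
\end{gather}
\end{theorem}

\pro \emph{Step 1: the controls.} The supports are disjoint compact sets, so
there are $v\in U$ and a smooth $\psi$ that agree with $v_j$ and $\psi_j$ near
$\supp\zeta_j$. Let $S$ be the union of the supports. Put
$\rho_t=\delta\sum t_j\zeta_j$, with $\delta$ so small that $\rho_t\le1/2$. Let
$\chi(\rho,\cdot)$ be the indicator function of the arc $[0,2\pi\rho)\subset\TT$.

The \emph{sharp profile} equals $v(x)$ where $\chi(\rho_t(x),s)=1$ and $\bar u(x)$
elsewhere. In case (M) let $u_t(x,s)$ be the sharp profile. In case (H) put
\[
u_t(x,s)=\bar u(x)+\eta(\rho_t(x),s)\,(v(x)-\bar u(x)).
\]
Here $\eta(\rho,\cdot)$ is the convolution of $\chi(\rho,\cdot)$ with a
nonnegative smooth mollifier supported in $[-\delta',\delta']$, and
$\delta'\le\delta^2$ will be chosen in Step 3. The function $\eta$ is smooth in
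both variables and vanishes for $\rho=0$. In both cases
\[
u_{t,\eps}(x)=u_t(x,\psi(x)/\eps)
\]
belongs to $U$.

For fixed small $\eps$, the map $t\mapsto\Phi(u_{t,\eps})$ is continuous by the
remark after Theorem \ref{stab}. In case (M) we use here that the gradient of
$\psi/\eps-2\pi\rho_t$ does not vanish on $S$, so that the level sets of this
function meet $S$ in null sets.

We shall use two averaging formulas. If $\Psi\in L^1(S;C(\TT))$, $\eps\to0$ and
$t_\eps\to t$, then
\begin{equation}\label{aver}
\int_S\Psi(x,\psi/\eps)\to\int_S\langle\Psi\rangle,\qquad
\int_S\chi(\rho_{t_\eps},\psi/\eps)\Psi(x,\psi/\eps)
\to\int_S\langle\chi(\rho_t,\cdot)\Psi\rangle .
\end{equation}
For $\Psi=a(x)e^{ijs}$ the first formula is the Riemann--Lebesgue lemma, with
$\psi$ as a local coordinate. The general case follows by density. The second
formula follows by enclosing $\chi(\rho_{t_\eps}(x),s)$ between two continuous
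functions that, for each $x$, differ only on a small set of $s$.

\emph{Step 2: the limit $\eps\to0$.} Fix $\delta$, $\delta'$ and $t$. Put
$Y_t=\bar y+\delta\sum t_jz_j$ and, for $x\in S$,
\[
\sigma(x,s)=\sigma(x,u_t(x,s),\partial\psi(x)),\qquad
r(x,s)=R(Y_t,u_t(x,s))(x).
\]
Let $\hat r_t(x)=[r(x,\cdot)]$, with the weight (\ref{G}) of $\sigma(x,\cdot)$.
Outside $S$ put $\hat r_t=R(Y_t,\bar u)$. We claim that, if $\eps\to0$ and
$t_\eps\to t$, the controls $u_\eps=u_{t_\eps,\eps}$ satisfy
\begin{equation}\label{claim}
\limsup\|y_{u_\eps}-Y_t\|_\infty\le C\|\hat r_t\|_X,
\end{equation}
where $C$ is independent of $\delta$, $\delta'$ and $t$.

For $x\in S$ let $W(x,\cdot)$ be the solution of (\ref{RH}). It vanishes where
$\rho_t=0$, and we extend it by zero outside $S$. In case (H), $\sigma$ and $r$
are jointly continuous and uniformly Lipschitz in $s$. They are therefore
continuous in $x$ with values in $C^{1/2}(\TT)$, and $W\in C(\Gamma\times\TT)$. In
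case (M) we have $|\tan\theta|\le\kappa$, and the Neumann series gives
$W\in L^p(\Gamma\times\TT)$. Using Fej\'er means, we can approximate $W$ in the
respective norm by finite sums
\[
W'(x,s)=\sum_{j\ge1}W_j(x)e^{ijs},\qquad W_j\in C_c^\infty(\{\rho_t>0\}).
\]
Define the perturbed test function
\[
Y_\eps=Y_t+\re\sum_{j\ge1}(\eps/j)^kW_j\,e^{ij\psi/\eps}.
\]
By (\ref{wkb}) and direct differentiation, uniformly in $x\in\Gamma$ and $v'\in K$,
\begin{equation}\label{test}
R(Y_\eps,v')=R(Y_t,v')-\re\big[\sigma(x,v',\partial\psi)W'(x,\psi/\eps)\big]+O(\eps).
\end{equation}
We insert $v'=u_\eps(x)$. Outside $S$ the result is $\hat r_t+O(\eps)$. On $S$ we
compare it with
\[
r-\re(\sigma W')=\hat r_t+\re\big(\sigma(W-W')\big).
\]
In case (H), $R(Y_\eps,u_\eps)$ equals this function at $s=\psi/\eps$, up to a
uniform error $o(1)$. In case (M), apply (\ref{aver}) to the $p$th power of the
modulus of the main term in (\ref{test}), separately for $v'=v(x)$ and
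$v'=\bar u(x)$. In both cases we obtain
\[
\limsup\|R(Y_\eps,u_\eps)\|_X\le\|\hat r_t\|_X+C\|W-W'\| .
\]
Now $Y_\eps\to Y_t$ uniformly, and $\|W-W'\|$ is arbitrarily small. So
(\ref{stabest}) gives (\ref{claim}). Since $\mathcal T$ is compact and $Y_t$ is
continuous in $t$, it follows that
\begin{equation}\label{unif}
\limsup_{\eps\to0}\ \sup_t\|y_{u_{t,\eps}}-Y_t\|_\infty\le C\sup_t\|\hat r_t\|_X .
\end{equation}

\emph{Step 3: the averaged residual.} Write $m=m(\cdot,v,\partial\psi)$. By
(\ref{z}) and Taylor's formula we have in $X$, uniformly in $t$,
\[
R(Y_t,\bar u)=-\rho_t\,m\,R(\bar y,v)+o(\delta),\qquad
R(Y_t,v)=R(\bar y,v)+O(\delta).
\]
In case (M) the remainder is estimated by dominated convergence. For the sharp
profile, Lemma \ref{cell}(b) gives $M=m\rho_t+O(\delta^2)$, and hence
\[
\hat r_t=(1-M)R(Y_t,\bar u)+M\,R(Y_t,v)=o(\delta)\quad\mbox{in }X.
\]

In case (H) it remains to compare the mollified profile with the sharp one. The
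corresponding functions $\sigma(x,\cdot)$ and $r(x,\cdot)$ are uniformly bounded,
and they agree outside a set of measure $4\delta'$. So the difference of the two
functions $\tilde\theta$ tends to zero in $L^2(\TT)$ as $\delta'\to0$, uniformly
in $(x,t)$. The weights $\omega$ are bounded in $L^{p_1}(\TT)$ with $p_1>1$. They
are thus uniformly integrable, and their difference tends to zero in $L^1(\TT)$,
again uniformly. In view of the lower bound in (\ref{mean}), we can choose
$\delta'\le\delta^2$ so that the two functions $\hat r_t$ differ by at most
$\delta^2$. In both cases, therefore, $\sup_t\|\hat r_t\|_X=o(\delta)$.

\emph{Step 4: the functionals.} By (\ref{aver}), as $\eps\to0$ and uniformly in
$t$, the upper limit of $|\{u_{t,\eps}\ne\bar u\}|$ is $O(\delta)$. In case (H),
the upper limit of the measure of the set where the mollification changes the
control is $O(\delta')$. Using (\ref{aver}) and (\ref{unif}), choose
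$\eps=\eps(\delta)$ so small that $u=u_t^\delta:=u_{t,\eps}$ satisfies
(\ref{exp1}) and
\[
\int_\Gamma[g_i(x,\bar y,u)-g_i(x,\bar y,\bar u)]
=\int_\Gamma\rho_t\,[g_i(x,\bar y,v)-g_i(x,\bar y,\bar u)]+O(\delta^2)
\]
for all $t$ and $i$. Replacing $\bar y$ by $y_u$ on the left changes the integral
by at most $C\|y_u-\bar y\|_\infty|\{u\ne\bar u\}|=O(\delta^2)$. Taylor's formula
for $f_i(x,y_u)$, $g_i(x,y_u,\bar u)$ and $h(x,y_u)$ now gives (\ref{exp2}). \epro

\section{Main Result}

A control in $U$ is \emph{feasible} if it satisfies the constraints in
(\ref{prob}). We call a feasible $\bar u$ a \emph{local solution} if
$J(u)\ge J(\bar u)$ for all feasible $u$ for which
$|\{u\ne\bar u\}|+\|y_u-\bar y\|_\infty$ is sufficiently small. A control that is
optimal only in a uniform neighbourhood is covered by intersecting $U$ with a
small uniform ball about it. This preserves (H) and (M).

\begin{theorem}\label{main}
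Assume conditions 1 and 2 of Section 2, and either (H) or (M). Let $\bar u$ be a
local solution of (\ref{prob}) with state $\bar y$. Then there are
$\lambda\in\RR^I$, a nonnegative Radon measure $\mu$ on $\overline\Omega$ and a
function $w\in L^{p/(p-1)}(\Gamma)$ with the following properties, where
$f=\sum\lambda_if_i$ and $g=\sum\lambda_ig_i$. The multipliers satisfy
\begin{equation}\label{nec1}
\begin{gathered}
(\lambda,\mu)\ne0,\qquad\lambda_0\ge0,\qquad
\int_{\overline\Omega}h(x,\bar y)\,d\mu=0,\\
\lambda_i\ge0\quad\mbox{and}\quad\lambda_iF_i(\bar u)=0\qquad(i\in I_1).
\end{gathered}
\end{equation}
The function $w$ is the unique solution of the adjoint equation
\begin{equation}\label{nec2}
-\int_\Gamma w\,\bar Lz=\int_\Omega f_y(x,\bar y)z+\int_\Gamma g_y(x,\bar y,\bar u)z
+\int_{\overline\Omega}h_y(x,\bar y)z\,d\mu\qquad(z\in W^{k,p}).
\end{equation}
For every $v\in U$, almost every $x\in\Gamma$ and every
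$\xi\in T_x\Gamma\setminus\{0\}$,
\begin{equation}\label{nec3}
g(x,\bar y,v)-g(x,\bar y,\bar u)
+m(x,v,\xi)\,w\,\big[B(x,v)\bar y-\varphi(x,\bar y,v)\big]\ge0,
\end{equation}
with $m$ given by (\ref{weight}). If $U$ contains all constant maps into $K$, then
(\ref{nec3}) holds for all $v\in K$ outside a single null set. If there are no
constraints other than $u\in U$, one can take $\lambda_0=1$.
\end{theorem}

\pro We apply the classical separation and fixed point argument to the
derivatives found in Section 3. We may assume that $J(\bar u)=0$. Write
$\Phi=(\Phi',\Phi'')$ and $V=(V',V'')$. The second part consists of the components
with $i\in I_2$, and the first lies in
$Z=\RR^{\{0\}\cup I_1}\times C(\overline\Omega)$. With the componentwise and
pointwise order, $\Phi'(\bar u)\le0$ and $\Phi''(\bar u)=0$. The set
\[
\mathcal O=\{\eta\in Z:\ \Phi'(\bar u)+\eta<0\}
\]
is open and convex, and its closure contains $0$. Let $\mathcal C$ be the convex
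cone generated by the vectors (\ref{V}) of all variations, and let $\mathcal C''$
be its projection to $\RR^{I_2}$. We look for a functional $(\lambda,\mu)$ that
satisfies (\ref{nec1}) and is nonnegative on $\mathcal C$.

If $\mathcal C''\ne\RR^{I_2}$, some nonzero $(\lambda_i)_{i\in I_2}$ is nonnegative
on $\mathcal C''$, and we set the other multipliers equal to zero. So let
$\mathcal C''=\RR^{I_2}$. We claim that $\mathcal C$ does not meet
$\mathcal O\times\{0\}$.

Suppose that it does. To a common element add a small multiple of a sum of
elements of $\mathcal C$ whose second parts are the coordinate vectors and their
negatives. This gives variations $(v_j,\psi_j,\zeta_j)$, $1\le j\le N$, and a
point $t^0\in(0,\infty)^N$ such that
\begin{equation}\label{open}
\sum t^0_jV^j\in\mathcal O\times\{0\},\qquad
t\mapsto\sum t_j(V^j)''\ \mbox{ maps }\RR^N\mbox{ onto }\RR^{I_2}.
\end{equation}
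These properties survive small changes of the $V^j$, after a small change of $t^0$.

This allows us to make the supports disjoint. Take a Morse function $\phi$ on
$\Gamma$, and smooth functions $e_j\ge0$ on $\TT$ with disjoint supports and
$\langle e_j\rangle=1$. Replace $\zeta_j$ by $\zeta_je_j(\phi/\eps)$. As
$\eps\to0$ we have $e_j(\phi/\eps)\to1$ weakly$^*$ in $L^\infty$. So the right side
of (\ref{z}) converges weakly in $L^p$, its solution converges uniformly, and the
new vectors converge to $V^j$ in norm. We may therefore assume that Theorem
\ref{deriv} applies.

Let $\mathcal R$ be a linear right inverse of the map in (\ref{open}), and put
$t(e)=t^0+\mathcal Re$. Choose $r_0>0$ such that $t(e)>0$ and
$\sum t_j(e)(V^j)'\in\mathcal O$ for $|e|\le r_0$. Apply Theorem \ref{deriv} with
$\mathcal T=\{t(e):|e|\le r_0\}$. The continuous map
$e\mapsto e-\delta^{-1}\Phi''(u^\delta_{t(e)})$ tends to zero uniformly as
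$\delta\to0$. By Brouwer's theorem it has a fixed point in the ball for small
$\delta$. If $I_2$ is empty, we simply take $t=t^0$. The corresponding control $u$
satisfies $\Phi''(u)=0$ and
\[
\Phi'(u)=(1-\delta)\Phi'(\bar u)
+\delta\Big[\Phi'(\bar u)+\sum t_j(V^j)'\Big]+o(\delta)<0 .
\]
So $u$ is feasible and $J(u)<J(\bar u)$. By (\ref{exp1}) this contradicts local
optimality, and the claim is proved.

The convex set $\mathcal C-\mathcal O\times\{0\}$ therefore does not contain $0$.
It has interior points. Indeed, if the second parts of some vectors
$V^j\in\mathcal C$ form a basis of $\RR^{I_2}$, then the points
$\sum t_jV^j-(\eta,0)$ with $t_j>0$ and $\eta\in\mathcal O$ form an open set.
Hence a nonzero functional $(\lambda,\mu)$ is nonnegative on
$\mathcal C-\mathcal O\times\{0\}$. It is then nonnegative on $\mathcal C$ and
nonpositive on $\mathcal O\times\{0\}$. The latter property gives $\mu\ge0$ and
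(\ref{nec1}).

The right side of (\ref{nec2}) is a bounded functional on $W^{k,p}$. By Lemma
\ref{linear}, (\ref{nec2}) has a unique solution $w\in L^{p/(p-1)}$. Applying
$(\lambda,\mu)$ to (\ref{V}), and using (\ref{z}) and (\ref{nec2}), we get
\[
\int_\Gamma\zeta\,\big[g(x,\bar y,v)-g(x,\bar y,\bar u)
+m(x,v,\partial\psi)\,w\,R(\bar y,v)\big]\ge0
\]
for every variation. So the bracket is nonnegative almost everywhere on
$\{\partial\psi\ne0\}$. Take $\psi(x)=e\cdot x$ with $e\in\mathbb Q^n$. The
tangential gradients of these functions are dense in every $T_x\Gamma$, and $m$ is
continuous in $\xi\ne0$. This proves (\ref{nec3}).

The statement about constant controls follows from the separability of $K$ and
continuity in $v$. If there are no further constraints, take $I=\{0\}$ and
$h=-1$. Then $\mu=0$, and so $\lambda_0>0$. \epro

The proof uses only laminates, and one may ask whether other patterns give a
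stronger condition. The next theorem shows that they do not, for two-valued
controls and regular data, if $k=2$ or $n=2$.

\begin{theorem}\label{conv}
Assume conditions 1 and 2 and (M), with $K=\{0,1\}$, and let $k=2$ or $n=2$. Let
$A,b,c$ be smooth in $x$, and let $\varphi_y,f_{i,y},g_{i,y}$ be locally Lipschitz
in $y$, uniformly in the other variables. Suppose that $\bar u\equiv0$ is feasible
and satisfies (\ref{nec1}) and (\ref{nec2}) with $\lambda_0=1$ and $\mu=0$.
Suppose that
\[
w,\qquad R=R(\bar y,1),\qquad g^*=g(\cdot,\bar y,1)-g(\cdot,\bar y,0)
\]
are continuous on $\Gamma$, and that $g^*+m(x,1,\xi)\,wR>0$ for all $x$ and all
$\xi\ne0$. Then there is $\eps_0>0$ such that
\[
J(u)\ge J(\bar u)+\eps_0\,|\{u\ne\bar u\}|
\]
for all feasible $u$ with $|\{u\ne\bar u\}|<\eps_0$.
\end{theorem}

\pro Otherwise there is a sequence of feasible controls $u=\chi$, indicator
functions of sets $E$, with $0<\rho=|E|\to0$ and
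$\limsup\,(J(u)-J(\bar u))/\rho\le0$. We omit the index of the sequence and pass
to subsequences freely. Put $B_j=B(\cdot,j)$, and let $\sigma_j$ be the
corresponding symbols. Set
\[
a=\chi/\sqrt\rho,\qquad e=(y_u-\bar y)/\sqrt\rho,\qquad Q=aR+\chi(B_1-B_0)e .
\]

\emph{Step 1: reduction to limit measures.} By (\ref{diff}) we have
$(B(\cdot,u)-q)e=-aR$. With $\bar q=\varphi_y(\cdot,\bar y,0)$ this reads
\begin{equation}\label{eQ}
\bar Le=-Q+(q-\bar q)e,\qquad |q-\bar q|\le C(\chi+|y_u-\bar y|).
\end{equation}
By Lemma \ref{linear}(b), $e$ is bounded in $W^{k,2}$. So $Q$ is bounded in $L^2$,
and it vanishes outside $E$. Since $|E|\to0$ and $y_u\to\bar y$ uniformly,
$\bar Le\to0$ weakly in $L^2$. Hence $e\to0$ weakly in $W^{k,2}$, and strongly in
$W^{k-1,2}$ and in $L^2(\Omega)$. In particular, with errors in $L^2$,
\begin{equation}\label{two}
B_0e=-Q+o(1),\qquad\chi B_1e=-aR+o(1).
\end{equation}
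Feasibility, (\ref{nec1}), Taylor's formula, (\ref{nec2}) and (\ref{eQ}) give
\begin{equation}\label{lag}
\begin{split}
J(u)-J(\bar u)&\ge\sum\lambda_i\big(F_i(u)-F_i(\bar u)\big)
=\int_Eg^*-\sqrt\rho\int_\Gamma w\bar Le+o(\rho)\\
&=\rho\int_\Gamma(g^*a^2+w\,aQ)+o(\rho).
\end{split}
\end{equation}
Indeed, all remainders are bounded by
$C\rho(\|e\|_2+\|e\|_2^2+\|e\|^2_{L^2(\Omega)})$.

We now use defect measures, in the spirit of \cite{tar}. Let $a^2$, $aQ$ and $Q^2$
converge weakly$^*$ as measures. The limit $\nn$ of $a^2$ is a probability
measure. By the Cauchy--Schwarz inequality the limit of $aQ$ has the form
$\beta\nn$, and the limit of $Q^2$ is at least $\beta^2\nn$. We shall prove that
\begin{equation}\label{beta}
\mbox{for $\nn$-almost every $x$ there is $\xi\ne0$ with }\
\beta(x)=m(x,1,\xi)R(x).
\end{equation}
The last integral in (\ref{lag}) then tends to $\int(g^*+w\beta)\,d\nn>0$, which
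is a contradiction.

\emph{Step 2: proof of (\ref{beta}) for $k=2$.} Let $\tau_1,\tau_2$ be smooth
positive functions on $\Gamma$ with $\tau_1\le\sigma_1/\sigma_0\le\tau_2$, and let
$\zeta\ge0$ be smooth. The symbol
$\zeta(\sigma_1-\tau_1\sigma_0)(\sigma_1-\tau_2\sigma_0)$ is nonpositive. Since
$e$ is bounded in $W^{2,2}$ and tends to zero in $W^{1,2}$, G{\aa}rding's
inequality yields
\[
\limsup\int_\Gamma\zeta\,(B_1e-\tau_1B_0e)(B_1e-\tau_2B_0e)\le0 .
\]
By (\ref{two}), up to $o(1)$ in $L^1$, the integrand equals $\zeta(B_1e)^2\ge0$
outside $E$ and $\zeta(aR-\tau_1Q)(aR-\tau_2Q)$ on $E$. Passing to the limit, we
find $(R-\tau_1\beta)(R-\tau_2\beta)\le0$ $\nn$-almost everywhere. Let $\tau_1$
and $\tau_2$ tend uniformly to the minimum and the maximum of
$\tau=\sigma_1/\sigma_0$ over $\xi$. The range of $\tau(x,\cdot)$ is an interval,
so $R=\tau(x,\xi)\beta$ for some $\xi$. This is (\ref{beta}).

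\emph{Step 3: proof of (\ref{beta}) for $k=1$ and $n=2$.} We work on one boundary
curve, of length $\ell$, parametrized with constant speed by $s\in\TT$. We
evaluate the symbols at its positively oriented unit tangent, and put
$\tau=\sigma_1/\sigma_0$ and $\vartheta=\arg\tau$. If $e=\sum e_je^{ijs}$, put
$W=(4\pi/\ell)\sum_{j>0}je_je^{ijs}$. Then $W$ is bounded in $\cH^2$. On the
curve, $\Lambda$ differs from the Fourier multiplier $2\pi|j|/\ell$ by an operator
of order zero. Hence $B_0e=-\re(\sigma_0W)+o(1)$ and $B_1e=-\re(\sigma_1W)+o(1)$
in $L^2$, and (\ref{two}) becomes
\begin{equation}\label{twoW}
\re(\sigma_0W)=Q+o(1),\qquad\chi\re(\sigma_1W)=aR+o(1).
\end{equation}

Let $\theta$ and $G$ be given by (\ref{G}) for
$\sigma=(1-\chi)\sigma_0+\chi\sigma_1$, and let $G_0$ be the smooth function
belonging to $\sigma_0$. The difference $H=G-G_0\in\cH^2$ satisfies
\[
|\im H-\tan\theta\,\re H|\le C\chi,\qquad\langle H\rangle=O(\rho).
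\]
As $\|\re H\|_2\le\|\im H\|_2+C|\langle H\rangle|$ and $|\tan\theta|\le\kappa<1$,
we get $\|H\|_2=O(\sqrt\rho)$. Write $G/G_0=e^\Theta$, and put
\[
\Theta=i\chi\vartheta-\widetilde{\chi\vartheta},\qquad
\Pi=|e^\Theta|,\qquad \Xi=(e^\Theta-1)/\sqrt\rho .
\]
Then $\Xi$ is bounded in $\cH^2$, and so $a\Pi$ is bounded in $L^2$.

Inside the unit disc, $\Theta=O(\rho)$ locally uniformly. Thus the holomorphic
functions $\Xi W$ and $(e^\Theta-1-\Theta)/\rho$ tend to zero locally uniformly,
and all their Fourier coefficients tend to zero. On $\TT$ the imaginary part of
the second function is $a^2(\Pi\sin\vartheta-\vartheta)$. This function and
$\Xi W$ are bounded in $L^1$. Therefore, as measures,
\begin{equation}\label{null}
\Xi W\to0,\qquad a^2(\Pi\sin\vartheta-\vartheta)\to0 .
\end{equation}

Let $\nn_1$ be the limit of $a^2\Pi$. By (\ref{null}),
$(\sin\vartheta)\,\nn_1=\vartheta\,\nn$. To treat the zeros of $\vartheta$, note
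that $\widetilde{\chi\vartheta}=\vartheta\tilde\chi+O(\rho)$ uniformly, because
$\vartheta$ is smooth. The inequality $|e^t-1|\le|t|(1+e^t)$ gives
\[
a^2|\Pi-1|\le|\vartheta|\,|\tilde a|\,a(1+\Pi)+O(\rho)\,a^2(1+\Pi).
\]
The factor $|\tilde a|\,a(1+\Pi)$ is bounded in $L^1$. So $\nn_1=\nn$ on
$\{\vartheta=0\}$, and altogether $\nn_1=(\vartheta/\sin\vartheta)\,\nn$.

Finally, $\Xi$ is real outside $E$, and $\Xi=a(\Pi\tau/|\tau|-1)$ on $E$. Hence
(\ref{twoW}) gives
\[
\re(\sigma_0\,\Xi W)=a^2\Pi R/|\tau|-aQ+o(1)\quad\mbox{in }L^1 .
\]
By (\ref{null}) the left side tends to zero as a measure. Thus
$\beta=R\vartheta/(|\tau|\sin\vartheta)=mR$, which is (\ref{beta}). \epro

\section{Remarks}

The weight (\ref{weight}) is easy to evaluate. In the Venttsel case,
\[
m=\frac{A(x,\bar u)\xi\cdot\xi}{A(x,v)\xi\cdot\xi},
\]
so (\ref{nec3}) amounts to two inequalities, in which $m$ is the smallest and the
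largest eigenvalue of $A(x,v)^{-1}A(x,\bar u)$. In the oblique case with $c=1$ and
$|\xi|=1$,
\[
m=(1+\bar\beta^2)\,\frac{\arctan\beta-\arctan\bar\beta}{\beta-\bar\beta},
\qquad\beta=b(x,v)\cdot\xi,\quad\bar\beta=b(x,\bar u)\cdot\xi .
\]
If $n\ge3$, we can choose $\xi$ orthogonal to $b(x,v)-b(x,\bar u)$. Then $m=1$, so
the classical Pontryagin principle holds in the setting of Theorem \ref{main}, and
the other directions give further conditions.

For $n=2$ the classical principle is false. Let $\mathbf t$ be a smooth unit
tangent field and $0<b_0<1$. For measurable $u$ with values in $\{0,1\}$, consider
\[
\partial_\nu y+b_0u\,\mathbf t\cdot\partial y=y+u\quad\mbox{on }\Gamma,\qquad
J(u)=\int_\Gamma\big((1+\Lambda1)\,y_u+a_0u\big),
\]
where $m_0:=(\arctan b_0)/b_0<a_0<1$. At $\bar u=0$ we have $\bar y=0$, $w=1$,
$R=-1$, $g^*=a_0$ and $m=m_0$. By Theorem \ref{conv}, $\bar u$ is a strict local
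solution. The classical principle would require $a_0\ge1$. For the cost $-J$ the
situation is reversed: $\bar u$ satisfies the classical principle strictly, but by
Theorem \ref{main} it is not a local solution.

For the operator $B=\Delta_\Gamma+\partial_\nu$ of \cite{luo} we have $\kappa=0$
and $m=1$. Equation (\ref{nec2}) is then the weak form of the adjoint system used
there, with an additional measure term. Condition (\ref{nec3}) says that
$\bar u(x)$ minimizes $g(x,\bar y,\cdot)-w\varphi(x,\bar y,\cdot)$ among the
admissible values. Neither differentiability in the control nor, in case (M),
convexity is needed.

The multiplier $\lambda_0$, which is absent from the statement in \cite{luo},
cannot be omitted without a constraint qualification. Take $\varphi=y-u$,
$J=\int_\Gamma u$, the constraint $\int_\Omega y_u^2=0$, and a set $U$ containing
all small constants. Only $u=0$ is feasible, and $w=0$ for all multipliers. The
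variational inequality with $\lambda_0=1$ fails for negative constants.

A bound on the $C^\alpha$ norm of the controls, as imposed in \cite{luo}, excludes
laminates. No pointwise condition can then be expected, since $U$ might consist of
constants only. If such a set $U$ is convex, our argument still gives the integral
condition for the general operator $B$. Assume (H) with convexity of $U$ in place
of the patching property, which was not used in Section 2. Let the $g_i$ be of
class $C^1$, and let $A,b,c,\varphi$ have locally Lipschitz derivatives in $v$.
Write $R_v$ for the derivative of $R(\bar y,v)$ at $v=\bar u$, and put
\[
u_t^\delta=\bar u+\delta\sum t_j(v_j-\bar u),\qquad
\bar Lz_j=-R_v\cdot(v_j-\bar u).
\]
Then $R(\bar y+\delta\sum t_jz_j,u^\delta_t)=o(\delta)$ uniformly, and
(\ref{stabest}) takes the place of Theorem \ref{deriv}. For a $C^\alpha$-local
minimizer, the separation argument gives (\ref{nec1}), (\ref{nec2}) and
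$\int_\Gamma(g_v+wR_v)\cdot(v-\bar u)\ge0$ for all $v\in U$. Note that we have
assumed $\Gamma\in C^\infty$ throughout, whereas \cite{luo} assumes $\Gamma\in C^3$.

Several questions are left open. We have not proved the converse for oblique
conditions in dimension $n\ge3$, nor for controls with more than two values, where
mixtures of several values may give further conditions. We have also not treated
measurable controls with $\kappa\ge\kappa_*$, or controls that switch the boundary
diffusion on and off.

\end{document}
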